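# Maximal Inequalities for Bellman Calibration under Bin Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised learning, refining the bins of a histogram calibrator produces a martingale, so an individual's prediction rarely becomes large and eventually settles. We ask what happens to an individual state's prediction under *Bellman calibration*, where refining the bins also changes the target. The answer is governed by the effective horizon $H=1/(1-\gamma)$, which enters as an integrability exponent. For every reward distribution, we determine the worst-case distribution of the largest prediction a state receives. Under stationary sampling, Doob's maximal inequality holds exactly for $p>H$, with best constant $p/(p-H)$. Almost-sure convergence is guaranteed exactly when the reward lies in the Lorentz space $L^{H,1}$. At $\gamma=0.99$, repeatedly doubling the number of bins can therefore make predictions diverge at almost every state, even when the reward has a finite hundredth moment. We obtain the corresponding sharp results under distribution shift. We also prove a variation inequality whose exponent is optimal up to a factor of two under stationarity.

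## 1 Introduction

Long-term value predictions are often used one state at a time, for example as the prognosis of a patient or the lifetime value of a customer. When such predictions are calibrated by binning, the reported number depends on the resolution of the bins. A user may reasonably ask how different that number could have been at another resolution, and whether it stabilizes as the bins shrink.

In supervised learning, the population histogram predictors on nested partitions form a martingale. Doob's inequality controls their maximum in $L^p$ for every $p>1$, and Lévy's theorem gives almost-sure convergence for every integrable outcome (Doob, 1953). For nonnegative outcomes with mean $\bar r$, at most a fraction $\bar r/\lambda$ of the population ever receives a prediction above $\lambda$.

Van der Laan & Kallus (2025) call a value predictor *Bellman calibrated* when its Bellman residual has mean zero given the prediction. For each partition of an initial score, their histogram procedure targets an exactly calibrated fixed point. These fixed points need not form a martingale, because splitting one bin changes the targets of all bins that lead to it. This paper determines what replaces the martingale guarantees.

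**Contributions.**

1. We find the **exact worst-case law of the largest prediction**, for every reward distribution, discount factor and one-step coverage constant.
2. We derive **sharp maximal inequalities** and a calibration–refinement bound that is uniform over resolutions. Under stationarity, such a bound exists in $L^2$ if and only if $\gamma<1/2$.
3. We give a **necessary and sufficient condition** on the reward distribution for almost-sure convergence.
4. We bound **statewise oscillation**. Under stationarity, the critical variation exponent lies between $H$ and $2H$. We do not determine it exactly.

All lower bounds hold for ordinary histograms with $2^k$ equal bins.

### 1.1 Related work

**Bellman calibration and state aggregation.** Van der Laan & Kallus (2025) bound calibration and value error in $L^2$ for one partition at a time. Later work treats importance weights (van der Laan & Kallus, 2026) and binning along a learned error score (Morimura, 2026). Classical aggregation bounds use the supremum norm and require the value function to be uniformly close to a binwise constant function (Tsitsiklis & Van Roy, 1996). Under stationarity, histogram fixed points are nested Galerkin approximations. For these, Feischl (2022) and Gantumur (2026) bound the sum of $N$ squared increment norms by a sublinear power of $N$. Such norm estimates do not control an infinite refinement path at a given state. We are not aware of an earlier maximal inequality for these fixed points.

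**Martingale inequalities.** Blackwell & Dubins (1963) bound the law of a martingale's maximum by the Hardy–Littlewood transform of its terminal law, and this bound is attained (see also Dubins & Gilat, 1978). That result is the $\gamma=0$ counterpart of Theorem 1. The classical extremal filtration, which reveals low outcomes first, is our building block. The main new step is to arrange a single filtration so that this extremal gain recurs at every Bellman backup. Theorem 4 extends the variation inequality of Lépingle (1976). Its proof uses truncated variation (Łochowski, 2013), integrated over scales as in Picard (2008).

## 2 Calibration along a Refinement Path

### 2.1 Setup and Notation

Let $\rho$ be the sampling distribution of states, $P$ the transition kernel of the target policy, and $r\in L^1(\rho)$ its mean reward. We allow $P$ to be substochastic, so episodes may terminate. Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. Values are normalized to the reward scale, so the true value function is $v_0=(1-\gamma)\sum_{t\ge0}\gamma^tP^tr$ whenever this series converges. Norms and almost-sure statements refer to $\rho$.

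**A1 One-step coverage.** $\rho P\le\kappa\rho$ for some $\kappa\in[1,\infty)$.

Stationary sampling gives $\kappa=1$. Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ be generated by finite partitions, and write $\Pi_k=E_\rho[\,\cdot\mid\mathcal F_k]$. The $k$th *calibrated predictor* is the unique bounded solution of

$$V_k=\Pi_k\{(1-\gamma)r+\gamma PV_k\},\qquad\text{namely}\qquad V_k=(1-\gamma)\sum_{t\ge0}\gamma^t(\Pi_kP)^t\Pi_kr.\tag{1}$$

Conditioning (1) on $V_k$ shows that $V_k$ is Bellman calibrated. The map $r\mapsto V_k=V_k[r]$ is linear and order preserving. Our main object is

$$W=\sup_{k\ge0}|V_k|.$$

In a *dyadic histogram model*, an initial score $\hat v(S)$ is uniform on $[0,1]$ and $\mathcal F_k$ is generated by its $2^k$ equal bins. Equal-mass and equal-width binning then coincide.

**Fitted predictors.** Suppose the data are complete on-policy episodes. Let $\rho$ be uniform on the recorded steps, $r$ the observed reward, and $P$ the map to the next recorded step. Each step has at most one predecessor, so A1 holds with $\kappa=1$. Our upper bounds therefore also apply in sample to converged histogram fits with nested, data-dependent bins.

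### 2.2 The Discounted Maximal Envelope

A *profile* is a nonincreasing, right-continuous, integrable function $g:(0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$. For $f\ge0$, write $f^\downarrow(x)=\inf\{\lambda\ge0:\rho(f>\lambda)\le x\}$ for its decreasing rearrangement.

Let $U,U_0,U_1,\ldots$ be uniform on $(0,1)$, and let $\Pr(G=t)=(1-\gamma)\gamma^t$ for $t\ge0$, all independently. Define

$$Z=\kappa^{-G}U_0\cdots U_G,\qquad \mathcal Mg(x)=E\,g(xZ),\qquad 0<x\le1.$$

Let $\beta\in(0,1)$ be the unique solution of

$$\beta+\gamma\kappa^\beta=1,$$

and call $H_\kappa=1/\beta$ the *coverage-adjusted horizon*. We have $H_1=H$, and $H_\kappa\sim H(1+\log\kappa)$ as $\gamma\to1$ with $\kappa$ fixed. For $\kappa=1$, Lemma S3 shows that $Z$ has the law of $U^H$, so

$$\mathcal Mg(x)=\int_0^1g(xu^H)\,du.$$

Setting $H=1$ gives the Hardy–Littlewood transform.

### 2.3 A Sharp Bound for the Largest Prediction

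**Theorem 1** (Worst-case law of the maximum)**.**

(i) *Under A1, $W^\downarrow\le\mathcal M(|r|^\downarrow)$ on $(0,1)$.*

(ii) *For every $\kappa\ge1$ and every profile $g$, there is a sequence of dyadic histogram models satisfying A1, with $r$ distributed as $g(U)$, along which*

$$\rho(W>\lambda)\longrightarrow\Pr\{\mathcal Mg(U)>\lambda\}\qquad\text{for every }\lambda\ge0.$$

*When $\kappa=1$, these models satisfy $\rho P=\rho$ and $v_0=r$.*

Thus one sequence of models approaches the bound at all thresholds. The construction has a simple mechanism. Just before a state is separated from its bin, it is pooled only with better states. At that same resolution, their successors are also about to be separated from their own bins, and so on through many steps. Bootstrapping compounds these overestimates. Different states experience this at different resolutions, so the effect can be negligible in every single $V_k$.

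## 3 Statewise Guarantees

### 3.1 Maximal and Calibration–Refinement Bounds

Define the Lorentz norm

$$\|r\|_{H_\kappa,1}=\int_0^\infty\rho(|r|>t)^{1/H_\kappa}\,dt.$$

Also put $d_p=1-1/p-\gamma\kappa^{1/p}$, which is positive exactly when $p>H_\kappa$.

**Theorem 2** (Maximal inequalities)**.** *Assume A1.*

(i) *For $\lambda>0$, we have $\rho(W>\lambda)\le(\|r\|_{H_\kappa,1}/\lambda)^{H_\kappa}$. If $0\le r\le1$ has mean $\bar r$, then*

$$\rho(W>\lambda)\le\min\{1,\ \bar r/\lambda^{H_\kappa}\}.\tag{2}$$

*For $\kappa=1$ and $\lambda<1$, the bound (2) cannot be improved.*

(ii) *For $H_\kappa<p<\infty$ and $r\in L^p$,*

$$\|W\|_p\le\frac{1-\gamma}{d_p}\,\|r\|_p.$$

*The constant is best possible. It equals $p/(p-H)$ when $\kappa=1$.*

(iii) *For the same $p$ and $r$, and every $j$,*

$$\Big\|\sup_{k\ge j}|V_k-v_0|\Big\|_p\le\frac{2-1/p}{d_p}\ \min_{h\ \mathcal F_j\text{-measurable}}\|h-v_0\|_p.$$

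*For $1\le p\le H_\kappa$, neither (ii) nor (iii) holds with any finite constant, even over dyadic histogram models with bounded rewards.*

The right side of (iii) is the refinement error of the $j$th partition. The left side permits a different resolution at each state. Under stationarity, the $L^2$ calibration–refinement bound of van der Laan & Kallus (2025) holds for each resolution at every discount factor. Theorem 2 shows that the supremum over resolutions can be moved inside this norm exactly when $\gamma<1/2$.

### 3.2 Almost-Sure Convergence

Let $\Pi_\infty$ denote conditional expectation given $\sigma(\bigcup_k\mathcal F_k)$, and define $V_\infty$ by the series in (1). In a dyadic histogram model, this is the fixed point for unrestricted recalibration of $\hat v$.

**Theorem 3** (Exact condition for convergence)**.**

(i) *If A1 holds and $\|r\|_{H_\kappa,1}<\infty$, then $V_\infty$ is finite and $V_k\to V_\infty$ almost surely.*

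(ii) *Let $\mu$ be any law on $[0,\infty)$ with finite mean and $\int_0^\infty\mu((t,\infty))^{1/H_\kappa}dt=\infty$. Some dyadic histogram model satisfies A1, has $r\sim\mu$, and has*

$$\limsup_{k\to\infty}V_k=\infty$$

*with probability at least $1/2$. When $\kappa=1$, the probability can be made one, with $\rho P=\rho$ and $v_0=r$.*

Any finite moment of order above $H_\kappa$ suffices. A finite moment of order $H_\kappa$ does not, as tails of order $(t\log t)^{-H_\kappa}$ show.

Norm convergence cannot detect this threshold. If $\kappa=1$ and $r\in L^p$ with $1\le p<\infty$, then each $(\Pi_kP)^t\Pi_kr$ converges in $L^p$ and has norm at most $\|r\|_p$. Hence $V_k\to V_\infty$ in $L^p$, even in the examples that diverge almost everywhere.

### 3.3 Oscillation

For a given state, define

$$\operatorname{var}_q(V)=\sup_{k_0<\cdots<k_n}\Big(\sum_{i=1}^n|V_{k_i}-V_{k_{i-1}}|^q\Big)^{1/q}.$$

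The number of nonoverlapping revisions of size at least $\varepsilon$ is at most $\{\operatorname{var}_q(V)/\varepsilon\}^q$.

**Theorem 4** (Statewise variation)**.**

(i) *Under A1, if $q>2$ and $2/q+\gamma\kappa^{1/q}<1$, then*

$$\|\operatorname{var}_q(V)\|_q\le\frac{2(1-\gamma)}{1-2/q-\gamma\kappa^{1/q}}\,\|r\|_q.$$

*For $\kappa=1$, the condition is $q>2H$ and the constant is $2q/(q-2H)$.*

(ii) *For every $n\ge1$, there is a stationary dyadic histogram model with binary rewards in which, with probability at least $1/2$, the prediction undergoes $n$ nonoverlapping revisions of size at least $n^{-1/H}/11$.*

For stationary models with rewards in $[0,1]$ and fixed $\gamma$, the worst-case expected number of $\varepsilon$-revisions therefore lies between a constant multiple of $\varepsilon^{-H}$ and $\varepsilon^{-2H-o(1)}$. For martingales it is of order $\varepsilon^{-2}$.

## 4 Illustration

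Consider binary rewards with prevalence $\bar r=10^{-6}$ under stationarity. The envelope is $\mathcal Mg(x)=\min\{1,(\bar r/x)^{1/H}\}$. By Theorem 1, all but an arbitrarily small fraction of states can receive, at some resolution, a prediction of nearly $\bar r^{1/H}$ or more.

| Discount factor $\gamma$ | $0$ (supervised) | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|---|
| $\bar r^{1/H}$ | $10^{-6}$ | $0.001$ | $0.251$ | $0.871$ |

In these models every $V_k$ is exactly Bellman calibrated and has mean $10^{-6}$. The true value is zero outside a set of probability $10^{-6}$. The worst case does require a long refinement path: by Markov's inequality, $N$ resolutions can lift at most a fraction $N\bar r/\lambda$ of states above $\lambda$.

## 5 Conclusion

Bellman-calibrated predictors obey analogues of the classical martingale theorems, with integrability thresholds set by the horizon and the coverage constant. We have determined the worst-case law of the maximum, the best Doob constant, and the exact condition for almost-sure convergence. The position of the critical variation exponent within $[H,2H]$ remains open.

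## A Proof of Theorem 1

### A.1 Upper bound

Write $\mathsf Af(x)=x^{-1}\int_0^xf=Ef(xU)$ and $\mathsf Df(x)=f(x/\kappa)$, so that

$$\mathcal M=(1-\gamma)\sum_{t\ge0}\gamma^t(\mathsf{AD})^t\mathsf A.$$

Let $g=|r|^\downarrow$ and $W_N=\max_{k\le N}|V_k|$, which is bounded. By (1),

$$W_N\le\max_{k\le N}\Pi_kY,\qquad Y=(1-\gamma)|r|+\gamma PW_N.$$

Fix $x\in(0,1)$ and $0\le\lambda<W_N^\downarrow(x)$. The event $B=\{\max_{k\le N}\Pi_kY>\lambda\}$ has probability $b>x$. Splitting $B$ according to the first crossing index gives $\lambda b\le\int_BY\,d\rho$.

We have $\int_B|r|\,d\rho\le\int_0^bg$. The measure $(\rho|_B)P$ has mass at most $b$ and is dominated by $\kappa\rho$, so

$$\int_BPW_N\,d\rho\le\int_0^\infty\min\{b,\kappa\rho(W_N>t)\}\,dt=\int_0^bW_N^\downarrow(y/\kappa)\,dy.$$

Hence $\lambda\le\mathsf A\{(1-\gamma)g+\gamma\mathsf DW_N^\downarrow\}(b)$. This function is nonincreasing, so $b$ may be replaced by $x$. Letting $\lambda$ increase gives

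$$W_N^\downarrow\le(1-\gamma)\mathsf Ag+\gamma\,\mathsf{AD}W_N^\downarrow.$$

After $t$ iterations the remainder is at most $\gamma^t\|W_N\|_\infty$. Thus $W_N^\downarrow\le\mathcal Mg$, and letting $N\to\infty$ proves (i). $\square$

### A.2 Supporting lemmas

Call a sequence of nested finite partitions $\mathcal G_1,\mathcal G_2,\ldots$ *dyadic* if every cell has a dyadic rational probability conditional on its parent. The parent of a cell of $\mathcal G_1$ is the whole space. Finite sequences are extended by repeating their last partition.

**Lemma S1** (Realization by equal bins)**.** *A model with dyadic partitions can be extended to a dyadic histogram model with the same reward, value function and constant $\kappa$, in which the original calibrated predictors occur as a subsequence. Stationarity is preserved.*

*Proof.* Choose $0=n_0<n_1<\cdots$ so that $2^{n_j-n_{j-1}}$ is a common denominator of the conditional probabilities at level $j$. For each parent cell, allocate the binary strings of length $n_j-n_{j-1}$ among its children in proportion to these probabilities.

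Given a state $s$, draw independent blocks of bits, with block $j$ uniform among the strings allocated to the $\mathcal G_j$-cell of $s$. Concatenate them into the binary expansion of a number $\xi$, and call its conditional law $\Lambda(s,\cdot)$.

A string of length $n_j$ identifies a cell $C\in\mathcal G_j$. Its probability given $s$ is $2^{-n_j}1_C(s)/\rho(C)$. Therefore $\xi$ is uniform, and the law of $s$ given the string is $\rho(\cdot\mid C)$.

Take states $(s,\xi)\sim\rho\otimes\Lambda$, score $\xi$, and reward $r(s)$. Move to $s'\sim P(s,\cdot)$ and then draw $\xi'\sim\Lambda(s',\cdot)$. The next-state law is $(\rho P)\otimes\Lambda$, which preserves A1 and stationarity. By the preceding paragraph, the predictor for $\mathcal G_j$ solves (1) for $2^{n_j}$ bins. Uniqueness completes the proof. $\square$

For a profile $g$ and an integer $T\ge2$, define the nonincreasing function

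$$\phi_T(y)=E\big[g(yZ+1/T)\,1\{G<T\}\big].$$

By right-continuity and monotone convergence, $\phi_T\uparrow\mathcal Mg$ pointwise.

A *$T$-grid* consists of the points $x_i=\theta^{m-i}$ for $1\le i\le m$, where $\theta\in(0,1)$ is a dyadic rational and $\max\{1-\theta,x_1\}\le T^{-2}$. Its *bands* are $I_i=(x_{i-1},x_i]$, with $x_0=0$. By increasing $m$, we can place a grid point in any given interval $[a/2,a]\subset(0,1]$.

**Lemma S2** (Tree model)**.** *Fix $g$, $T$, a $T$-grid and a grid point $\eta$. There is a model with states $(y,w)$, reward $g(y)$ and a finite dyadic sequence of partitions with the following properties.*

(a) *The rank $y$ is uniform on $(0,1]$. It moves to $\psi(y)$, which equals $y/\kappa$ if $y\le\eta$ and $y$ otherwise. The coordinate $w$ is an independent stationary Markov chain. In particular, A1 holds.*

(b) *The last partition reveals the band of $y$.*

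(c) *With probability at least $1-1/T$, the largest calibrated prediction is at least $\eta\,\phi_T(y)$.*

*Proof.* **Dynamics.** Choose powers of two $L\ge2T^2$ and $J\ge4mLT$. The word $w$ has length uniform on $\{1,\ldots,L\}$ and independent uniform letters in $\{1,\ldots,J\}$. A transition deletes its last letter, except that a word of length one is replaced by a uniform word of length $L$. This preserves the law of $w$, giving (a).

**Partitions.** Call each set $I_i\times\{w\}$ a *piece*. For a word $u$ of length $0,\ldots,L-1$ and $j\in\{1,\ldots,J\}$, define the initial cell

$$C(u,j)=\bigcup_{i,a:\ a+i\equiv j\ (\mathrm{mod}\ J)}I_i\times\{ua\}.$$

It contains one piece from each band and has probability $1/(LJ^{|u|+1})$. The rank is uniform within it. Call the cell *regular* if $j>m$. In that case its $i$th piece has last letter $j-i$.

Index the resolutions by the words $z$ of length $L$, in lexicographic order. A word has *expired* at $z$ if it strictly precedes the prefix of $z$ of the same length. Expired words stay expired. Form $\mathcal G_z$ by splitting off, from each regular cell, every piece whose word has expired. Finish with the partition into all pieces, which gives (b).

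Within a regular cell, pieces expire in decreasing order of $i$. The unexpired part is therefore always of the form $C(u,j)\cap\{y\le x_i\}$. After the initial partition, all conditional probabilities have the form $\theta^e$ or $\theta^e(1-\theta)$ for an integer $e\ge0$. Hence the partitions are dyadic.

**Predictions.** Call a word *good* if its length is at least $T$ and all its letters lie in $[m,J-m]$. A word fails to be good with probability at most $T/L+2mL/J\le1/T$.

Fix a good word $w$ and a resolution $z$ that has $w$ as a prefix. Let $V_z$ be the predictor for $\mathcal G_z$. For $\ell\le|w|$, let $f_\ell(y)$ be its value at rank $y$ and the length-$\ell$ prefix of $w$.

Write this prefix as $ua$, and let $y\in I_i$. The initial cell $C(u,a+i)$ is regular. Its $i'$th piece has expired at $z$ exactly when $a+i-i'<a$, that is, when $i'>i$. Consequently, within the $\mathcal G_z$-cell of $(y,ua)$, the rank is uniform on $(0,\bar y]$, where $\bar y=x_i$ is $y$ rounded up to the grid. If $\ell\ge2$, every state in this cell moves to the word $u$. Equation (1) becomes

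$$f_\ell(y)=\frac1{\bar y}\int_0^{\bar y}\big\{(1-\gamma)g(y')+\gamma f_{\ell-1}(\psi(y'))\big\}\,dy'.\tag{S1}$$

For $\ell=1$, the same formula is a lower bound with $f_0=0$, because $V_z\ge0$.

Suppose first that $y\le\eta$. Since $\eta$ is a grid point, the recursion stays in $(0,\eta]$. Put $Y_0=\bar yU_0$ and $Y_t=\overline{Y_{t-1}/\kappa}\;U_t$. Each rounding adds at most $T^{-2}$, so

$$Y_t\le y\kappa^{-t}U_0\cdots U_t+(t+1)T^{-2}.$$

Unrolling (S1) gives

$$V_z(y,w)\ge(1-\gamma)\sum_{t<T}\gamma^tE\,g(Y_t)\ge\phi_T(y).$$

If $y>\eta$, restricting the integral in (S1) to $(0,\eta]$ gives $V_z(y,w)\ge\eta V_z(\eta,w)\ge\eta\phi_T(y)$. This proves (c). $\square$

### A.3 Sharpness

Apply Lemma S2 with $\eta=1$, followed by Lemma S1. The resulting models satisfy

$$\Pr\{\phi_T(U)>\lambda\}-1/T\le\rho(W>\lambda)\le\Pr\{\mathcal Mg(U)>\lambda\},$$

where the second inequality is part (i). Letting $T\to\infty$ proves the convergence in (ii). If $\kappa=1$, the rank never moves, so $\rho P=\rho$ and $v_0=r$. $\square$

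## B Proof of Theorem 2

**Lemma S3** (Moments and tails of $Z$)**.** *For $0\le s<\beta$ and $0<z\le1$,*

$$EZ^{-s}=\frac{1-\gamma}{1-s-\gamma\kappa^s},\qquad (z/\kappa)^\beta\le\Pr(Z\le z)\le z^\beta.$$

*Consequently, for $g=|r|^\downarrow$,*

$$\mathcal Mg(x)\le x^{-\beta}\|r\|_{H_\kappa,1},\qquad \mathcal Mg(1)\ge\kappa^{-\beta}\|r\|_{H_\kappa,1}.\tag{S2}$$

*Proof.* Put $Z_t=\kappa^{-t}U_0\cdots U_t$. Averaging $EZ_t^{-s}=\kappa^{ts}(1-s)^{-t-1}$ over the law of $G$ gives the moment formula.

Let $\nu=\min\{t:Z_t\le z\}$. Since $Z_t$ decreases, $\Pr(Z\le z)=E\gamma^\nu$. By the definition of $\beta$, the process $\gamma^tZ_t^{-\beta}$ is a martingale with mean $1/(1-\beta)$. It is at most $\gamma^tz^{-\beta}$ on $\{\nu>t\}$, so optional stopping gives

$$E[\gamma^\nu Z_\nu^{-\beta}]=1/(1-\beta).$$

Given $\nu$ and the earlier values, $Z_\nu$ is uniform on $(0,b]$. Here $b=z$ if $\nu=0$, and $b=\min\{z,Z_{\nu-1}/\kappa\}$ otherwise. Thus $E[\gamma^\nu b^{-\beta}]=1$ with $z/\kappa\le b\le z$, which proves the tail bounds.

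Finally, $Z$ has no atoms and $\mathcal Mg(x)=\int_0^\infty\Pr\{xZ<\rho(|r|>t)\}\,dt$. This gives (S2). $\square$

*Proof of Theorem 2.* (i) The first bound follows from Theorem 1 and (S2). If $0\le r\le1$, Jensen's inequality gives $\|r\|_{H_\kappa,1}\le\bar r^{\,\beta}$. For $\kappa=1$ and $g=1_{(0,\bar r)}$, we have $\mathcal Mg(x)=\min\{1,(\bar r/x)^{1/H}\}$. Theorem 1(ii) then shows that (2) is sharp.

(ii) In $L^p(0,1)$, we have $\|g(z\,\cdot)\|_p\le z^{-1/p}\|g\|_p$. Theorem 1 and Minkowski's inequality give $\|W\|_p\le EZ^{-1/p}\|r\|_p$. Lemma S3 identifies the constant.

(iii) The operator $P$ has $L^p$ norm at most $\kappa^{1/p}<1/\gamma$, so $v_0\in L^p$. For $\mathcal F_j$-measurable $h$ and $k\ge j$, uniqueness in (1) gives

$$V_k-h=V_k\big[H(I-\gamma P)(v_0-h)\big].$$

By (ii), $\|\sup_{k\ge j}|V_k-h|\|_p\le d_p^{-1}(1+\gamma\kappa^{1/p})\|v_0-h\|_p$. Adding $\|v_0-h\|_p$ proves (iii).

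For optimality, fix $p\ge1$ and $0<s<\min\{\beta,1/p\}$. Take $g_M(x)=\min\{M,x^{-s}\}$ on $(0,1)$. Then $\mathcal Mg_M(x)\uparrow x^{-s}EZ^{-s}$ as $M\to\infty$. By Theorem 1(ii) and Fatou's lemma, any constant valid in (ii) for bounded rewards is at least $EZ^{-s}$. As $s\uparrow\min\{\beta,1/p\}$, this tends to $(1-\gamma)/d_p$ if $p>H_\kappa$, and to infinity otherwise.

In these models $Pr\le\kappa^sr$, so $0\le v_0\le(1-\gamma)r/(1-\gamma\kappa^s)\le H_\kappa r$. A finite constant in (iii), applied with $j=0$ and $h=0$, would therefore bound $\|W\|_p/\|r\|_p$ on these models. This is impossible for $p\le H_\kappa$. $\square$

## C Proof of Theorem 3

### C.1 Sufficiency

We use the following result of Blackwell & Dubins (1962): if $f_k\to f$ almost surely and the $f_k$ are uniformly bounded, then $\Pi_kf_k\to\Pi_\infty f$ almost surely. For such a sequence, A1 and bounded convergence also give $Pf_k\to Pf$ almost surely. For bounded $r$, induction on $t$ shows that every term in (1) converges. The geometric weights then give $V_k\to V_\infty$.

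In general, linearity lets us assume $r\ge0$. Put $r_M=r1\{r\le M\}$ and $e_M=\sup_kV_k[r-r_M]$. Then

$$V_\infty[r_M]\le\liminf_kV_k[r]\le\limsup_kV_k[r]\le V_\infty[r_M]+e_M.$$

Dominated convergence gives $\|r-r_M\|_{H_\kappa,1}\to0$. By Theorem 2(i), the decreasing sequence $e_M$ tends to zero almost surely. Also $V_\infty[r_M]\uparrow V_\infty[r]$. This proves convergence. The limit is finite because Theorem 2(i) gives $W<\infty$ almost surely. $\square$

### C.2 Necessity

**Components.** Let $R\sim\mu$. Since the Lorentz integral diverges, (S2) lets us choose $0=t_1<t_2<\cdots$ so that the decreasing rearrangement $g_n$ of $R1\{t_n<R\le t_{n+1}\}$ satisfies $\mathcal Mg_n(1)>4^n$.

Choose $T_n\ge2^n$ so that $\phi_{T_n}(1)\ge4^n$ for this profile. Choose a $T_n$-grid with a point $\eta_n\in[2^{-n-2},2^{-n-1}]$. Lemma S2 provides a component with states $(y_n,w_n)$ and predictors $V^{(n)}_z$ such that

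$$\Pr\Big\{\max_zV_z^{(n)}\ge2^{n-2}\Big\}\ge1-2^{-n}.\tag{S3}$$

**Combined model.** Sample all components independently, together with one extra uniform coordinate that never moves. At each transition, all words move independently. Among the ranks, only the first one satisfying $y_n\le\eta_n$, if there is one, is divided by $\kappa$. The sets on which this first index takes a given value are disjoint and invariant. On each of them the transition multiplies density by at most $\kappa$, so A1 holds.

For $t\ge0$, a union bound gives

$$\rho\Big\{\sup_ng_n(y_n)>t\Big\}\le\sum_n\Pr(R>t,\ t_n<R\le t_{n+1})\le\Pr(R>t).$$

Quantile coupling, using the extra coordinate to break ties, therefore defines a reward $r\ge\sup_ng_n(y_n)$ with law exactly $\mu$. This reward does not depend on the words.

**Partitions.** Refine in stages. At stage $n$, retain the last partitions of the earlier components, run through the partitions of component $n$, and reveal nothing else. By independence, the resulting sequence is dyadic.

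Let $B_n=\{y_j>\eta_j\text{ for all }j<n\}$. During stage $n$, this event is a union of cells. Its indicator never changes under the dynamics, and on it component $n$ moves exactly as in Lemma S2. By independence, $1_{B_n}V_z^{(n)}$ solves (1) for the reward $1_{B_n}g_n(y_n)$. By monotonicity, the predictor for $r$ is at least $1_{B_n}V_z^{(n)}$.

The event $\bigcap_nB_n$ has probability at least $1-\sum_n\eta_n\ge1/2$. On this event, (S3) and the Borel–Cantelli lemma give $\limsup_kV_k=\infty$ almost surely. If $\kappa=1$, no rank moves, so the indicators $1_{B_n}$ can be dropped. In that case also $\rho P=\rho$ and $v_0=r$. Lemma S1 completes the proof. $\square$

## D Proof of Theorem 4

### D.1 A variation inequality for conditional expectations

Extend a nonnegative sequence $x=(x_0,\ldots,x_N)$ by $x_{-1}=x_{N+1}=0$. For $c>0$, define its upward truncated variation

$$K_x(c)=\max\sum_{i=1}^n(x_{t_i}-x_{s_i}-c),$$

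where the maximum is over $n\ge0$ and $-1\le s_1\le t_1\le\cdots\le s_n\le t_n\le N+1$. This function is convex in $x$. As a function of $c$, it is bounded, piecewise linear and eventually zero.

It also controls downward moves:

$$\sum_{i=1}^n(x_{s_i}-x_{t_i}-c)\le K_x(c).\tag{S4}$$

To see this, use the intervals $[-1,s_1],[t_1,s_2],\ldots,[t_{n-1},s_n]$ and the fact that $x_{t_n}\ge0$.

For $q>2$ and a nonnegative random sequence $X$, put

$$\mathcal N(X)^q=q(q-1)\,E\int_0^\infty K_X(c)\,c^{q-2}\,dc.$$

The right side is convex and homogeneous of degree $q$, so $\mathcal N$ is subadditive and positively homogeneous. For $a\ge0$ we have $q(q-1)\int_0^\infty(a-c)_+c^{q-2}dc=a^q$. Treating upward and downward moves separately gives the first statement below, and direct calculation gives the second:

$$\|\operatorname{var}_q(X)\|_q\le2^{1/q}\mathcal N(X),\qquad \mathcal N(r,\ldots,r)=\|r\|_q,\qquad \mathcal N(PX)\le\kappa^{1/q}\mathcal N(X).\tag{S5}$$

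The third follows from A1 and Jensen's inequality $K_{PX}\le PK_X$. The latter holds for substochastic $P$ because $K_0=0$.

**Lemma S4** (Conditioning a sequence)**.** *Let $X_0,\ldots,X_N\in L^q$ be nonnegative, not necessarily adapted, and let $Y_k=\Pi_kX_k$. Then*

$$\mathcal N(Y)\le\frac q{q-2}\,\mathcal N(X).$$

*Proof.* Fix $c>0$. Starting from $\sigma_0=-1$, define stopping times

$$\tau_i=\min\Big\{k>\sigma_{i-1}:Y_k\ge c+\min_{\sigma_{i-1}\le j\le k}Y_j\Big\},\qquad \sigma_i=\min\Big\{k>\tau_i:Y_k\le\max_{\tau_i\le j\le k}Y_j-c\Big\}.$$

If $\tau_i$ is finite, then so is $\sigma_i$, because $Y_{\tau_i}\ge c$ and $Y_{N+1}=0$. Let $n(c)$ be the number of finite pairs.

We first show that $n(c)\ge-K_Y'(c)$ wherever the derivative exists. At such a point, $-K_Y'(c)$ is the number of intervals in an optimal family for $K_Y(c)$. In that family, $Y_{t_i}-Y_{s_i}\ge c$, since otherwise deleting an interval would increase the sum. Similarly, $Y_{t_i}-Y_{s_{i+1}}\ge c$, since otherwise merging two intervals would increase it. Induction gives $\tau_i\le t_i$ and $\sigma_i\le s_{i+1}$, which proves the claim.

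Let $a_i$ be the minimum of $Y$ on $[\sigma_{i-1},\tau_i]$, and let $b_i$ be its maximum on $[\tau_i,\sigma_i]$. Then $Y_{\tau_i}-Y_{\sigma_i}\ge c-(b_i-a_i-c)$. These extrema occur in order, so

$$\sum_{i\le n(c)}(Y_{\tau_i}-Y_{\sigma_i})\ge c\,n(c)-K_Y(c).$$

For any stopping time $\tau$, summing over the events $\{\tau=k\}$ gives $E[Y_\tau;\tau<\infty]=E[X_\tau;\tau<\infty]$. Set $\lambda=1-2/q$ and apply (S4) to $X$ at level $\lambda c$. We obtain

$$E[c\,n(c)-K_Y(c)]\le E[K_X(\lambda c)+\lambda c\,n(c)].$$

Multiply by $q(q-1)c^{q-2}$ and integrate over $c$. Integration by parts gives $\int_0^\infty n(c)c^{q-1}dc\ge(q-1)\int_0^\infty K_Y(c)c^{q-2}dc$. Therefore

$$\{(1-\lambda)(q-1)-1\}\,\mathcal N(Y)^q\le\lambda^{1-q}\mathcal N(X)^q.$$

The expression in braces equals $\lambda$, which proves the lemma. $\square$

### D.2 Upper bound

Suppose $r\in L^q$ is nonnegative, and write $V=(V_0,\ldots,V_N)$. Apply Lemma S4 to $X_k=(1-\gamma)r+\gamma PV_k$. By (S5),

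$$(1-2/q)\,\mathcal N(V)\le(1-\gamma)\|r\|_q+\gamma\kappa^{1/q}\mathcal N(V).$$

Since $V$ is bounded, $\mathcal N(V)$ is finite. Rearranging, using (S5) and letting $N\to\infty$ proves (i) with $2^{1/q}$ in place of the leading factor $2$. For signed rewards, apply this to $r^+$ and $r^-$ and use $\|r^+\|_q+\|r^-\|_q\le2^{1-1/q}\|r\|_q$. $\square$

### D.3 Lower bound

Take $\kappa=1$ and $g=1_{(0,1/(8n))}$. Then $\mathcal Mg(1)=(8n)^{-1/H}>n^{-1/H}/8$. Choose $T\ge4n$ with $\phi_T(1)\ge n^{-1/H}/8$, and a $T$-grid with a point $x\in[1/(8n),1/(4n)]$.

Take $n$ independent copies of the tree model with $\eta=1$, and refine them in stages as in Appendix C.2. Put $r_j=1\{y_j\le x\}\ge g(y_j)$, and let $V_z^{(j)}$ be the predictors of component $j$ for the reward $r_j$. Give the product model the binary reward $r=\prod_j(1-r_j)$.

The ranks never move, and the earlier $r_i$ are known during stage $j$. Substitution in (1) shows that the predictor during that stage is

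$$(1-x)^{n-j}\,\big(1-V_z^{(j)}\big)\prod_{i<j}(1-r_i).$$

At the end of the stage, the component predictor equals $r_j$.

With probability at least $1-nx-n/T\ge1/2$, every $r_j$ is zero and every component predictor reaches $n^{-1/H}/8$. On this event, each stage contains a rise of at least

$$(1-x)^n\,n^{-1/H}/8\ \ge\ \tfrac3{32}\,n^{-1/H}\ >\ n^{-1/H}/11.$$

Lemma S1 completes the proof. $\square$
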